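\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Xn}{\mathbb{X}^n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}

\title{Posterior contraction rates for log-concave and random series priors in nonparametric regression with small or zero noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
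\maketitle

\begin{abstract}
The general theory of posterior contraction needs noise. When a function is observed exactly there is no likelihood, and Kullback--Leibler neighbourhoods have no prior mass. We prove contraction rates for non-conjugate priors in this situation.

For exact data and any non-degenerate symmetric log-concave process with a random (for instance half-Cauchy) amplitude, we show that the posterior built on $n$ points predicts at any $n$ further points with minimax accuracy, up to a universal constant, over the $L^n$-centroid body of the prior. This extends the classical link between kriging and optimal recovery beyond Gaussian measures. It gives $L^q$ rates that are optimal up to a logarithm for $B^s_{pp}$ Besov priors, $1\le p\le 2$, $s>d/p$.

For series in a uniformly bounded basis, with a random amplitude and regular symmetric coefficients having stretched exponential tails, we prove an $L^2$ contraction theorem in random design that is uniform over the known Gaussian noise level $\sigma\ge0$. With the trigonometric basis the posterior attains the minimax rate $n^{-s/d}\vee(\sigma^2/n)^{s/(2s+d)}$ for all $\sigma\in[0,1]$, up to a logarithmic factor that is absent for fixed $\sigma>0$. It adapts over a range of Sobolev smoothness that can be made to contain any compact subinterval of $(0,\infty)$. On spectral Barron classes with exact data, suitable priors of this type are faster by a factor $\sqrt n$, up to logarithms, than every Gaussian process whose kernel is fixed up to amplitude.
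\end{abstract}

\tableofcontents

\section{Introduction}

We study regression with a noise level that may be arbitrarily small, or zero.

\begin{model}\label{model}
The data are $\Xn=(X_i,Y_i)_{i\le n}$ with
\[
Y_i=f_0(X_i)+\sigma\xi_i,\qquad i=1,\dots,n .
\]
Here $\sigma\ge0$ is known and may depend on $n$, and the $\xi_i$ are independent standard normal variables, independent of the design. Unless stated otherwise, the $X_i$ are i.i.d.\ from a law $\mu_0$ on $\XX$.
\end{model}

Given a prior $\Pi$ on functions, we ask how fast the posterior $\Pi[\cdot|\Xn]$ concentrates around a fixed $f_0$ in $L^2(\mu_0)$. For $\sigma>0$ the posterior is given by Bayes' formula. For $\sigma=0$ it is the prior conditioned on $f(X_i)=f_0(X_i)$, $i\le n$. This is a null event, so a version has to be chosen. As in \cite{COSG19} we take the limit $\sigma\downarrow0$, which exists for our priors when $Y\ne0$ (see the Appendix). If $\sigma=0$ and $Y=0$, we define the posterior to be the point mass at $0$.

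For fixed $\sigma>0$, the testing approach \cite{GGV00,GV17} gives rates in the empirical norm $\norm{\cdot}_n$. The passage to $L^2(\mu_0)$ has often required boundedness, or smoothness $s>d/2$ \cite{VZ11}. Rosa \cite{Ros25} removed the need for $s>d/2$ and for a known bound on $f_0$, for Sobolev type Gaussian processes and for series priors with negligible high frequencies. His tool is a comparison of the two norms on the span of about $n/\ln n$ basis functions.

That comparison does not involve the noise, and it reaches far beyond the $n^{d/(2s+d)}$ basis functions needed when $\sigma=1$. This suggests that a posterior should keep improving as $\sigma$ decreases, down to the rate $n^{-s/d}$. The obstacle lies in the other half of the argument. Both the testing approach and the remaining mass theorem used in \cite{Ros25} compare the prior probability of an event with that of a Kullback--Leibler neighbourhood of $f_0$. If $(f(X_i))_{i\le n}$ has a density under the prior, the latter tends to zero with $\sigma$ at fixed $n$, and the comparison becomes empty. Yet exact data are the rule in computer experiments and in probabilistic numerics.

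For Gaussian priors one can use conjugacy instead. The posterior mean is the minimal norm interpolant, which is an optimal recovery method for the unit ball of the reproducing kernel Hilbert space (RKHS) \cite{KW70,Lar72}. Rates then follow from scattered data approximation \cite{NWW06,TW20,WBG21}, also with an estimated amplitude \cite{KWTOS20}. Bounds for kernel ridge regression that cover all noise levels are given in \cite{LPW24}. Tuo and Wang \cite[Section 1.2.3]{TW20} point out that the posterior contraction literature leaves out noiseless observations.

For non-Gaussian priors, \cite{COSG19} construct and approximate the exact-data posterior. The known frequentist rates for Besov and $p$-exponential priors \cite{ADH21,AW24,AS24,ACE26} concern dominated models, such as white noise or regression with fixed variance. Guarantees for posterior sampling in compressed sensing \cite{JKDP21} assume that the truth is drawn from the prior or from a law close to it. On the non-Bayesian side, \cite{DNPPS25} determine minimax rates on Besov classes as a function of $\sigma$, and \cite{JUV23} show that $\ell^1$-minimisation from exact samples beats linear methods on weighted Wiener classes. We are not aware of any contraction rate at a fixed $f_0$ for a Laplace, Besov or similar non-conjugate prior conditioned on exact point values.

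We obtain such rates from one principle: for the priors below, \emph{conditioning on $n$ values costs a factor $e^{O(n)}$, however precisely they are observed}. We establish it in two ways. Section \ref{sec:logconcave} uses convexity. It treats exact data, arbitrary designs and symmetric log-concave processes, with no independence and no basis (Theorem \ref{thm:logconcave}). Section \ref{sec:series} uses independence in place of convexity and treats all noise levels at once. There we prove a remaining mass theorem whose cost stays bounded as $\sigma\to0$ (Theorem \ref{thm:mass}). For uniformly bounded bases it leads to a rate equation in which the usual quantity $n\eps^2/\sigma^2$ is replaced by $n\wedge(n\eps^2/\sigma^2)$ (Theorem \ref{thm:rate}). Section \ref{sec:discussion} lists the limits of the results, and the proofs are in the Appendix.

\medskip
\textbf{Notations:} $X=(X_1,\dots,X_n)$, $g(X)=(g(X_i))_{i\le n}\in\RR^n$ and $\norm g_n=n^{-1/2}|g(X)|$. We write $|\cdot|_p$ for the $\ell^p$ norm, $B_p$ for its unit ball and $|\cdot|=|\cdot|_2$. For matrices, $\norm\cdot$ is the operator norm, $\norm\cdot_F$ the Frobenius norm and $\preceq$ the positive semidefinite order. The density of $N(0,\sigma^2I)$ is $\phi_\sigma$, in any dimension. Expectation over the data is $\EE_0$, and $\Pi[G|\Xn]$ is the posterior expectation of $G$. Constants $c,C$ may change from line to line, and $\lesssim,\asymp$ hide constants that never depend on $n$ or $\sigma$.

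\section{Log-concave priors}\label{sec:logconcave}

All our priors have the form $f=\tau F$, where $F$ is a process and $\tau>0$ is an independent amplitude.

\begin{assumption}\label{ass:tau}
The amplitude has a probability density $\pi>0$ on $(0,\infty)$ such that, for some $B>0$ and all $\tau,\tau'$,
\[
\pi(\tau)\le\pi(\tau')\max(\tau/\tau',\tau'/\tau)^B .
\]
\end{assumption}

The half-Cauchy law satisfies this with $B=2$. In this section $\sigma=0$ and the design is any set of $n$ distinct points.

\subsection{General theorem}

\begin{assumption}\label{ass:F}
The process $F$ is jointly measurable, and its values at any finite set of distinct points have an even log-concave density.
\end{assumption}

The role of the RKHS ball is played by the $L^n$-centroid body of $F$, a standard object of convex geometry \cite{Pao06}:
\[
\ZZ_n=\big\{x\mapsto\EE[WF(x)]\ :\ W\text{ a random variable with }\EE|W|^{n/(n-1)}\le1\big\}.
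\]
This is a symmetric convex set of functions. We put $\norm g_{\ZZ_n}=\inf\{t>0:g\in t\ZZ_n\}$. For $n$ further points $X'$, distinct from each other and from $X$, and a seminorm $|\cdot|_*$ on $\RR^n$, let
\[
r_*(X,X')=\sup\{|g(X')|_*\ :\ g\in\ZZ_n,\ g(X)=0\}.
\]
The functions $\pm g$ in this supremum produce the same data. Hence no method can predict $f_0(X')$ with worst case error below $t\,r_*(X,X')$ over $f_0\in t\ZZ_n$.

\begin{theorem}\label{thm:logconcave}
There is a universal constant $C$ with the following property. Let $\sigma=0$, let Assumptions \ref{ass:tau} and \ref{ass:F} hold, and let $n\ge 2B+4$ and $1\le q\le n/2$. Then for all $X,X',|\cdot|_*$ as above and all $f_0$ with $\norm{f_0}_{\ZZ_n}<\infty$,
\begin{equation}\label{eq:lc1}
\Pi\big[|f(X')-f_0(X')|_*^q\,\big|\,\Xn\big]^{1/q}\le C\,\norm{f_0}_{\ZZ_n}\,r_*(X,X').
\end{equation}
In particular, for every non-atomic $\mu_0$,
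\begin{equation}\label{eq:lc2}
\int\Pi\big[|f(x)-f_0(x)|^q\,\big|\,\Xn\big]\mu_0(dx)\le C^q\norm{f_0}_{\ZZ_n}^q\ \EE_{X'\sim\mu_0^{\otimes n}}\sup_{g\in\ZZ_n,\ g(X)=0}\frac1n\sum_{i=1}^n|g(X_i')|^q .
\end{equation}
\end{theorem}

Thus a posterior draw is minimax up to a universal constant, simultaneously for all designs, test points, seminorms and radii $t$. If $F$ is Gaussian, $\ZZ_n$ is an RKHS ball of radius $\asymp\sqrt n$, and we recover the optimality of kriging up to a constant. The theorem applies equally to dependent non-Gaussian priors, such as a Gaussian process conditioned on a symmetric convex set of positive probability.

The proof rests on the fact that a symmetric log-concave density on $\RR^{2n}$ is described, up to factors $e^{O(n)}$, by one of its level sets, and that this level set is comparable to the centroid body. Such comparisons are known \cite{KM05,Pao06,LW08}, and we reprove what we need. After integrating out $\tau$, the posterior density of $f(X')$ is essentially a norm raised to the power $-2n$. The factors $e^{O(n)}$ then become constants when we take a moment of order $n/2$.

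\subsection{Besov priors}

Let $\XX=\TT^d$, $1\le p\le2$ and $s>d/p$. Let $(\psi_{lk})$ be a periodised, compactly supported orthonormal wavelet basis of class $C^S$, with $S>s$ an integer. The Besov prior of \cite{LSS09} is
\begin{equation}\label{eq:besov}
F=\sum_{l,k}2^{-l(s+d/2-d/p)}Z_{lk}\psi_{lk},\qquad Z_{lk}\text{ i.i.d.\ with density}\propto e^{-|z|^p}.
\end{equation}
The $B^s_{pp}$ norm of the function with deterministic coefficients $z_{lk}$ in \eqref{eq:besov} is $|z|_p$.

\begin{corollary}\label{cor:besov}
Let $\sigma=0$ and $f=\tau F$, with $F$ as in \eqref{eq:besov} and $\tau$ as in Assumption \ref{ass:tau}. Let $1\le q<\infty$ and let $\mu_0$ have a bounded density. There are $C,h_0,n_0$ such that the following holds for $n\ge n_0$ and $(\ln n/n)^{1/d}\le h\le h_0$. If every point of $\TT^d$ is within distance $h$ of the design, then for all $f_0\in B^s_{pp}$,
\[
\Pi\big[\norm{f-f_0}_{L^q(\mu_0)}^q\,\big|\,\Xn\big]^{1/q}\le C\norm{f_0}_{B^s_{pp}}\,h^{\,s-d(1/p-1/q)_+}.
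\]
\end{corollary}

An i.i.d.\ design with density bounded below allows $h\asymp(\ln n/n)^{1/d}$ with probability tending to one. Up to this logarithm, the rate is then the best possible for any method using $n$ function values \cite{NT06}.

\section{Random series priors}\label{sec:series}

We now allow any noise level, and coefficients $Z_j$ that need not be log-concave.

\begin{assumption}\label{ass:psi}
The $Z_j$ are i.i.d.\ with density $\Psi=e^{-V}$, where $V$ is even, continuous and non-decreasing on $[0,\infty)$. For some $0<p\le2$ and $c,C>0$,
\[
c|z|^p-C\le V(z)\le C|z|^p+C\quad(z\in\RR),\qquad \EE V(Z_1+x)-\EE V(Z_1)\le Cx^2\quad(|x|\le1).
\]
\end{assumption}

The last condition bounds the Kullback--Leibler divergence of a small shift. It holds if $V''$ is bounded, and for the Laplace law. Examples are therefore the Gaussian, logistic and Laplace laws, and $\Psi\propto\exp(-(1+z^2)^{p/2})$ for any $p\in(0,2]$. We fix $c_0>0$ and $M_0\ge1$ with $2\Psi(z)e^{2c_0|z|^p}\le M_0$ for all $z$, and write
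\[
\rho(z)=z^2\wedge|z|^p,\qquad [h]=\max\big(\EE h(Z_1),\ \norm{h\Psi}_\infty/M_0\big)\quad\text{for }h:\RR\to[0,\infty).
\]

\subsection{A remaining mass theorem at every noise level}

The first result concerns an arbitrary linear model. Let $A:\ell^2\to\RR^n$ be bounded and linear, so that $AZ=\sum_jZ_jAe_j$ converges almost surely. The statistician's model is $Y=tAZ+\sigma\xi$, where $t>0$ has any prior, independent of $Z$. The data follow $Y=y_0+\sigma\xi$. Let $\Lambda=\phi_\sigma(Y-tAZ)/\phi_\sigma(Y-y_0)$ be the likelihood ratio. With $\kappa_1\ge\dots\ge\kappa_n$ the eigenvalues of $K=AA^T$, put
\[
J=\#\{i:\kappa_i\ge\sigma^2\},\qquad \mathcal N=\sum_{i=1}^n1\wedge\frac{\kappa_i}{\sigma^2},\qquad
\mathcal C(y_0)=\inf\Big\{\sum_j\rho(z_j)+|e|^2:\ Az+\sigma e=y_0\Big\},
\]
the infimum being over $z\in\ell^2$ and $e\in\RR^n$. Note that $J\le\mathcal N\le n$.

\begin{theorem}\label{thm:mass}
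Let Assumption \ref{ass:psi} hold, $\sigma>0$ and $\Delta>\mathcal N+\mathcal C(y_0)-\ln\Pi[1\le t\le2]$. There is an event $\Omega$ of probability at least $1-2e^{-\Delta}$ such that, with $C$ depending only on $\Psi$:
\begin{enumerate}
\item on $\Omega$, $\ \int\Lambda\,d\Pi\ge e^{-C\Delta}\det(I+K/\sigma^2)^{-1/2}$;
\item for every $m$ and all measurable $h_0,\dots,h_m\ge0$,
\[
\EE_0\,\one_\Omega\,\Pi\Big[h_0(t)\prod_{j=1}^mh_j(t,Z_j)\,\Big|\,Y\Big]\le e^{C\Delta}\int h_0(t)\,t^{-J}\prod_{j=1}^m[h_j(t,\cdot)]\ \Pi(dt).
\]
\end{enumerate}
\end{theorem}

The classical remaining mass argument would use part 1 alone and pay for the determinant, which diverges as $\sigma\to0$. Part 2 has no determinant. It transfers Chernoff bounds from the prior to the posterior at the cost $e^{C\Delta}$, and $\Delta$ stays bounded as $\sigma\to0$ when $K$ is invertible. The factor $t^{-J}$ will rule out amplitudes that are too large.

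\subsection{Contraction in $L^2(\mu_0)$}

\begin{assumption}\label{ass:basis}
The functions $u_j$ satisfy $\sup_j\norm{u_j}_\infty\le C_u$ and, for some $p_\pm>0$,
\[
p_-|\theta|^2\le\Big\Vert\sum_j\theta_ju_j\Big\Vert_{L^2(\mu_0)}^2\le p_+|\theta|^2,\qquad\theta\in\ell^2 .
\]
Almost surely, the vectors $u_j(X)$, $j\ge1$, span $\RR^n$.
\end{assumption}

We speak of the \emph{trigonometric case} when $\XX=\TT^d$, $\mu_0$ has a density between $p_-$ and $p_+$, and $(u_j)$ is the real trigonometric basis, ordered by the maximum norm of the frequency. Assumption \ref{ass:basis} then holds. For a fixed $a>0$ the prior is
\begin{equation}\label{eq:prior}
f=\tau\sum_{j\ge1}j^{-1/2-a}Z_ju_j .
\end{equation}
It is not truncated and depends neither on $n$ nor on $\sigma$.

\begin{theorem}\label{thm:rate}
Consider Model \ref{model} and the prior \eqref{eq:prior} under Assumptions \ref{ass:tau}, \ref{ass:psi} and \ref{ass:basis}. For all $L,\eta>0$ there are $M,n_0$ such that the following holds for all $n\ge n_0$, $\sigma\ge0$, $\eps>0$ and $f_0=\sum_j\theta_{0j}u_j\in L^2(\mu_0)$. Put
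\[
D=n\wedge\frac{n\eps^2}{\sigma^2},\qquad z_j=\frac{j^{1/2+a}\,\theta_{0j}}{\eps D^a},\qquad
\omega_j=\begin{cases}1\wedge(D/j)&\text{in the trigonometric case,}\\1&\text{otherwise,}\end{cases}
\]
with $D=n$ if $\sigma=0$. If $D\ge1$ and
\begin{equation}\label{eq:rate}
|\ln\eps|+\sum_{j\ge1}\min\big(\omega_jz_j^2,\ |z_j|^p\big)\le LD,
\end{equation}
then, with $\gamma=a+1/2+1/p$,
\[
\EE_0\Pi\Big[\norm{f-f_0}_{L^2(\mu_0)}>M\eps\Big(1\vee\frac{D\ln^3n}{n}\Big)^{\gamma}\,\Big|\,\Xn\Big]\le\eta .
\]
\end{theorem}

No boundedness or continuity of $f_0$ is assumed. The weights $\omega_j<1$ are what allows $s\le d/2$. They express that a high frequency of $f_0$ has to be matched only at the design points, where the prior can imitate it with other frequencies (Lemma \ref{lem:alias}).

To prove the theorem, we use Theorem \ref{thm:mass} to show that a posterior draw is a sparse series plus a remainder that is small in both norms. We then compare the two norms as in \cite[Section 3.1]{Ros25}, with a restricted isometry inequality in place of the matrix Bernstein inequality. The remainder need not be small in supremum norm, which is the condition that \cite{Ros25} asks to relax.

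\subsection{Sobolev and Barron classes}

In the trigonometric case, define for $0<q\le2$ and a fixed radius $R_0$
\[
\mathcal F^s_q=\Big\{\sum_j\theta_ju_j:\ \sum_j\big(j^{s/d+1/2-1/q}|\theta_j|\big)^q\le R_0^q\Big\},\qquad
\eps_{n,\sigma}=n^{-s/d}\vee\Big(\frac{\sigma^2}n\Big)^{\frac s{2s+d}} .
\]
For $q=2$ this is a ball of the Sobolev space $H^s$. For $q=1$ it is a ball of the spectral Barron (or weighted Wiener) space of order $r=s-d/2$, with norm equivalent to $\sum_m(1+|m|)^r|\hat f(m)|$.

\begin{corollary}\label{cor:adapt}
Consider the trigonometric case of Theorem \ref{thm:rate}. Let $p\le q\le2$ and suppose that
\[
a+\frac{2-q}{q(2-p)}\le\frac sd<a+\frac1p,\qquad\text{or that}\qquad q=p\ \text{ and }\ \frac sd=a+\frac1p ,
\]
where the first fraction is $0$ if $q=2$. Let $\ell_{n,\sigma}=1\vee(\eps_{n,\sigma}^{-d/s}n^{-1}\ln^3n)$. Then for every $M_n\to\infty$,
\[
\sup_{0\le\sigma\le1}\ \sup_{f_0\in\mathcal F_q^s}\EE_0\Pi\big[\norm{f-f_0}_{L^2(\mu_0)}>M_n\,\ell_{n,\sigma}^{\gamma}\,\eps_{n,\sigma}\,\big|\,\Xn\big]\to0 .
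\]
\end{corollary}

For $n\ge3$ we have $\ell_{n,\sigma}\le\ln^3n$, and for fixed $\sigma>0$ eventually $\ell_{n,\sigma}=1$. On Sobolev balls the range is $a\le s/d<a+1/p$. With $a$ and $p$ small, one prior thus covers any prescribed compact range of Sobolev orders $s>0$ and of Barron orders $r>0$. The Laplace prior covers the Barron class of order $r=d(a+1/2)$. The next result shows that the polynomial rate is optimal, and that for $q<2$ a Gaussian process cannot reach it.

\begin{proposition}\label{prop:lower}
Consider the trigonometric case with $0<q\le2$ and $s/d>1/q-1/2$. There is $c>0$ such that for all $n$:
\begin{enumerate}
\item for all $\sigma\in[0,1]$, $\ \inf_{\hat f}\sup_{f_0\in\mathcal F_q^s}\EE_0\norm{\hat f-f_0}^2_{L^2(\mu_0)}\ge c\,\eps_{n,\sigma}^2$;
\item let $\sigma=0$ and $f=\tau F$, where $\tau$ is constant or satisfies Assumption \ref{ass:tau}, and $F$ is a centred Gaussian process with square integrable paths satisfying Assumption \ref{ass:F}, possibly depending on $n$. Then some $f_0\in\mathcal F_q^s$ has
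\[
\EE_0\Pi\big[\norm{f-f_0}_{L^2(\mu_0)}\ge c\,n^{-s/d+1/q-1/2}\,\big|\,\Xn\big]\ge1/4 .
\]
\end{enumerate}
\end{proposition}

On a Barron ball with exact data, the two rates are $n^{-r/d-1/2}$ up to logarithms and $n^{-r/d}$. So conditioning the prior \eqref{eq:prior} achieves the same gain over linear methods as $\ell^1$-minimisation does in \cite{JUV23}.

\section{Discussion}\label{sec:discussion}

We have shown that, for two broad classes of priors, posterior contraction requires neither noise nor conjugacy. The number of observations takes over from the Kullback--Leibler radius as soon as it is the smaller of the two.

Several restrictions remain. Theorem \ref{thm:logconcave} treats only $\sigma=0$. Theorem \ref{thm:rate} needs Gaussian noise of known level and a uniformly bounded basis, and it reaches Sobolev smoothness $s\le d/2$ only in the trigonometric case. Its logarithmic factor comes from the restricted isometry inequality, and we do not claim that it is necessary. Finally, polynomial tails are not covered. Under such tails a cost $e^{O(n)}$ allows $n/\ln^3n$ coefficients of superpolynomial size, so our argument does not decide whether Cauchy or horseshoe series contract on exact data.

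\section{Appendix}

\subsection{The posterior at $\sigma=0$}\label{app:limit}

Fix the design. For a bounded function $\Phi$ of $f$, suppose that the signed measure $\Pi[\Phi(f)\one\{f(X)\in\cdot\}]$ has a Lebesgue density $G_\Phi$. At noise level $\sigma$, the posterior mean of $\Phi$ given $Y=y+\sigma\xi$ is $(G_\Phi*\phi_\sigma)(Y)/(G_1*\phi_\sigma)(Y)$. Both densities are integrable. If they are continuous at $y$ and $G_1(y)>0$, this ratio therefore tends to $G_\Phi(y)/G_1(y)$ as $\sigma\to0$, for every $\xi$.

\begin{lemma}\label{lem:limit}
For every $y\ne0$ and $\xi$, the posterior given $y+\sigma\xi$ converges weakly as $\sigma\to0$ to a law that does not depend on $\xi$. This holds in $L^2(\mu_0)$ for the prior \eqref{eq:prior}, and in $C(\TT^d)$ for the prior of Corollary \ref{cor:besov}.
\end{lemma}

\begin{proof}
Write $F(X)=AZ$, and choose a set $I$ of $n$ indices for which the submatrix $A_I$ is invertible. This is possible by Assumption \ref{ass:basis}, or because the span of the wavelets is dense in $C(\TT^d)$. For bounded continuous $\Phi$, a change of variables gives
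\[
G_\Phi(y)=\int\frac{\tau^{-n}}{|\det A_I|}\,\EE\Big[\Phi(f)\prod_{j\in I}\Psi(Z_j)\Big]\pi(\tau)d\tau,\qquad\text{where } Z_I:=A_I^{-1}(y/\tau-A_{I^c}Z_{I^c}).
\]
The expectation is continuous in $y$ by bounded convergence. The integrand is at most $\norm\Phi_\infty\tau^{-n}m(y/\tau)\pi(\tau)$, where $m$ is the density of $AZ$. Now $m$ is the convolution of a rapidly decreasing density with a law having all moments, so $m(v)\le C_A|v|^{-n}$. By dominated convergence $G_\Phi$ is continuous on $\RR^n\setminus\{0\}$. Finally $G_1>0$, and the formula shows that $\Phi\mapsto G_\Phi(y)/G_1(y)$ is integration against a probability measure.
\end{proof}

\subsection{Proofs of Section \ref{sec:logconcave}}

\begin{proof}[Proof of Theorem \ref{thm:logconcave}]
Put $y=f_0(X)$ and $x_0=f_0(X')$. If $y=0$, then \eqref{eq:lc1} holds by the definition of $r_*$, so assume $y\ne0$. Let $N=2n$. Below, $e^{O(n)}$ denotes a factor between $C^{-n}$ and $C^n$ with $C$ universal.

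\emph{Step 1: a level set.} Let $\varphi$ be the upper semicontinuous density of $U=(F(X),F(X'))\in\RR^N$. It is maximal at $0$. The set $\LL=\{\varphi\ge e^{-N}\varphi(0)\}$ is a symmetric convex body, with norm $\norm\cdot_\LL$. Log-concavity along rays gives
\begin{equation}\label{eq:level}
e^{-N}\one\{\norm v_\LL\le1\}\le\varphi(v)/\varphi(0)\le e^{N-N\norm v_\LL}.
\end{equation}
In polar coordinates, $\int\norm v_\LL^je^{-N\norm v_\LL}dv=\mathrm{vol}(\LL)\,N^{1-N-j}\,\Gamma(N+j)$. Taking $j=0$ and $j=n$ we get $\varphi(0)\mathrm{vol}(\LL)=e^{O(n)}$ and $\EE\norm U_\LL^n\le C^n$.

\emph{Step 2: the centroid body.} Let $w\in\RR^N$ and $H=\max_{v\in\LL}\langle w,v\rangle$, attained at $v_0$. By Step 1, $\EE|\langle w,U\rangle|^n\le(CH)^n$. On the set $\frac34v_0+\frac14\LL\subset\LL$ we have $\langle w,v\rangle\ge H/2$, and this set has probability at least $C^{-n}$ by \eqref{eq:level}. Hence $(\EE|\langle w,U\rangle|^n)^{1/n}\asymp H$. By duality, the left side is the support function of the compact convex set $\{(g(X),g(X')):g\in\ZZ_n\}$, which therefore lies between $c\LL$ and $C\LL$. Consequently
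\begin{equation}\label{eq:two}
\norm{(y,x_0)}_\LL\le C\norm{f_0}_{\ZZ_n},\qquad|x|_*\le C\,r_*(X,X')\,\norm{(0,x)}_\LL\quad(x\in\RR^n).
\end{equation}

\emph{Step 3: the posterior density.} The density of $\tau U$ at $v\ne0$ is
\[
\bar\varphi(v)=\int\tau^{-N}\varphi(v/\tau)\pi(\tau)d\tau=\norm v_\LL^{1-N}\int_0^\infty t^{N-2}\varphi\big(tv/\norm v_\LL\big)\,\pi\big(\norm v_\LL/t\big)\,dt .
\]
Apply \eqref{eq:level} and Assumption \ref{ass:tau}, recalling that $B\le n/2$. For the lower bound keep only $t\in[1/2,1]$. For the upper bound use $\int t^{N-2}(t^B+t^{-B})e^{-Nt}dt\le C^n$. This gives
\begin{equation}\label{eq:power}
\bar\varphi(v)=e^{O(n)}\,\varphi(0)\,\norm v_\LL^{1-N}\,\pi(\norm v_\LL).
\end{equation}
The function $\varphi$ is continuous off the boundary of its support, and each ray from $0$ meets that boundary at most once. By dominated convergence, $\bar\varphi$ is continuous off $0$. By \eqref{eq:power} and $n>B+1$, the function $G_\Phi(y)=\int\Phi(x)\bar\varphi(y,x)dx$ is then continuous at $y\ne0$ for bounded $\Phi$. By Section \ref{app:limit}, the posterior of $x=f(X')$ at $\sigma=0$ exists and has density proportional to $\bar\varphi(y,\cdot)$.

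\emph{Step 4: a moment of order $n/2$.} Let $\varrho=\min_x\norm{(y,x)}_\LL>0$, attained at $x_1$, and put $u=\norm{(0,x-x_1)}_\LL/\varrho$. Minimality and the triangle inequality give
\[
\varrho(1+u)/3\le\norm{(y,x)}_\LL\le\varrho(1+u).
\]
By \eqref{eq:power} and Assumption \ref{ass:tau}, the posterior density is thus proportional to a function between $C^{-n}(1+u)^{1-2n-B}$ and $C^n(1+u)^{1-2n+B}$. In polar coordinates around $x_1$,
\[
\Pi\big[(1+u)^{n/2}\big|\Xn\big]\le C^n\,\frac{\int_0^\infty u^{n-1}(1+u)^{1-3n/2+B}du}{\int_0^\infty u^{n-1}(1+u)^{1-2n-B}du}.
\]
The numerator is at most $\int_0^\infty(1+u)^{B-n/2}du\le1$, and the denominator is at least $2^{1-2n-B}/n$. Hence $\Pi[(1+u)^q|\Xn]^{1/q}\le C$ for $q\le n/2$. Since $\varrho\le\norm{(y,x_0)}_\LL$,
\[
\norm{(0,x-x_0)}_\LL\le\norm{(y,x)}_\LL+\norm{(y,x_0)}_\LL\le(2+u)\norm{(y,x_0)}_\LL ,
\]
and \eqref{eq:two} gives \eqref{eq:lc1}.

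For \eqref{eq:lc2}, take $|x|_*^q=n^{-1}\sum_i|x_i|^q$ and integrate over $X'$. The posterior law of $f(X_i')$ does not depend on the other test points, because it is a limit of laws with that property.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:besov}]
Put $\alpha=s-d/p>0$, and write $g_z$ for the function with coefficients $z$ in \eqref{eq:besov}. The values of $F$ at distinct points have a symmetric log-concave law with invertible covariance, so Assumption \ref{ass:F} holds. The Gluskin--Kwapie\'n inequality \cite{GK95} (see also \cite{LW08}) states that, for $1\le p\le2$, $n\ge2$ and $1/p+1/p'=1$,
\[
\Big(\EE\Big|\sum w_{lk}Z_{lk}\Big|^n\Big)^{1/n}\asymp n^{1/p}|w|_{p'}+\sqrt n\,|w|_2 .
\]
By duality, $\ZZ_n$ lies between two constant multiples of $\{g_z:z\in n^{1/p}B_p+\sqrt nB_2\}$. In particular $\norm{f_0}_{\ZZ_n}\lesssim n^{-1/p}\norm{f_0}_{B^s_{pp}}$.

Partition $\TT^d$ into equal cubes $Q$ of side between $C_1h$ and $2C_1h$. If $C_1$ is large, Markov's inequality for polynomials shows that $\sup_Q|P|\le2\max_{X_i\in Q}|P(X_i)|$ for all $P$ of degree less than $S$. Let $E_Q(g)$ be the uniform distance on $Q$ from $g$ to these polynomials. Then $g(X)=0$ implies $\sup_Q|g|\le3E_Q(g)$.

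By Taylor's formula, level $l$ contributes to $E_Q(g_z)$ at most $C2^{-l\alpha}(1\wedge2^lh)^S\max_k|z_{lk}|$, the maximum being over the wavelets meeting $Q$. Each of these meets $O((1\wedge2^lh)^{-d})$ cubes. For $v\in\{p,2\}$ we have $S-d/v>\alpha$, and so
\[
\Big(\sum_QE_Q(g_z)^v\Big)^{1/v}\lesssim\sum_l2^{-l\alpha}(1\wedge2^lh)^{S-d/v}|z|_v\lesssim h^\alpha|z|_v .
\]
Since $nh^d\ge\ln n$, Chernoff's bound gives $\EE\max_Q\#\{i:X_i'\in Q\}\lesssim nh^d$. Use the subadditivity of $E_Q$, and H\"older's inequality over the $O(h^{-d})$ cubes. The $q$-th root of the right side of \eqref{eq:lc2} is then at most a constant times
\[
n^{-1/p}\norm{f_0}_{B^s_{pp}}\sum_{v\in\{p,2\}}n^{1/v}h^{\alpha+d/q-d(1/q-1/v)_+}\le\norm{f_0}_{B^s_{pp}}\sum_{v\in\{p,2\}}h^{s-d(1/v-1/q)_+},
\]
where we used $1/n\le h^d$. The term $v=p$ is the larger one.
\end{proof}

\subsection{Proofs of Section \ref{sec:series}}

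In the next two lemmas, $R:\ell^2\to\RR^J$ satisfies $RR^T=I$, and $\chi$ is a Gaussian probability density on $\RR^J$. With $P_N$ the projection on the first $N$ coordinates, $R_N=(RP_NR^T)^{-1/2}RP_N$ is defined for large $N$. It has orthonormal rows and converges to $R$ in Hilbert--Schmidt norm, so $R_NZ\to RZ$ in $L^2$.

\begin{lemma}\label{lem:upper}
For all $h_1,\dots,h_m\ge0$, $\ \EE[\chi(RZ)\prod_{j\le m}h_j(Z_j)]\le(CM_0)^J\prod_{j\le m}[h_j]$.
\end{lemma}

\begin{proof}
We use \cite[Theorem 1.1]{RV15}: if a vector in $\RR^N$ has independent coordinates with densities bounded by $M_0$, then its orthogonal projection on any $J$-dimensional subspace has a density bounded by $(CM_0)^J$, with $C$ universal.

We may assume $0<[h_j]<\infty$. The function $h_j\Psi/[h_j]$ has integral at most $1$ and is bounded by $M_0$. It is therefore dominated by a probability density bounded by $M_0$. Since $\int\chi=1$, the claim follows with $R_N$ in place of $R$. Let $N\to\infty$, using that $\chi$ is bounded and continuous.
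\end{proof}

\begin{lemma}\label{lem:lower}
Let $w\in\ell^2$ and $W\sim\chi$. Let $A_2:\ell^2\to\RR^{n-J}$ be bounded and linear with $A_2R^T=0$, and let $Q$ be a quadratic polynomial that is bounded above. Then, with $C$ depending only on $\Psi$,
\[
\ln\EE\big[\chi(RZ)e^{Q(A_2Z)}\big]\ge\EE\,Q(A_2(Z+w))-C\Big(J+\sum_j\rho(w_j)+\EE|W-Rw|^2\Big).
\]
\end{lemma}

\begin{proof}
First, for $b\in[0,1]$ and $x\in\RR$,
\begin{equation}\label{eq:shift}
\EE V(bZ_1+x)-\EE V(Z_1)\le C(1-b)+C\rho(x).
\end{equation}
For $b=1$ this follows from Assumption \ref{ass:psi}. For $b\ge1/2$ use $V(bZ_1+x)\le V(Z_1+x/b)$ and $\rho(2x)\le4\rho(x)$. For $b<1/2$ the left side is at most $C(1+|x|^p)$, which suffices.

Suppose for now that there are finitely many coordinates, and do not assume $A_2R^T=0$. The map
\[
(z,v)\mapsto(z',v')=\big(z+w+R^T(v-Rw-Rz),\ Rz\big)
\]
has an orthogonal linear part, and $Rz'=v$. Insert $1=\int\phi_1(v')dv'$ in the expectation and change variables. Let $Z'$ be the first component of the image of $(Z,W)$, with $W$ independent of $Z$. We obtain
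\[
\EE\big[\chi(RZ)e^{Q(A_2Z)}\big]=\EE\Big[e^{Q(A_2Z')}\,\phi_1(RZ)\prod_j\frac{\Psi(Z_j')}{\Psi(Z_j)}\Big].
\]
We apply Jensen's inequality to the right side. We have $\EE\ln\phi_1(RZ)\ge-CJ$. Moreover $Z_j'=b_jZ_j+w_j+\zeta_j$, where
\[
b_j=1-(R^TR)_{jj}\in[0,1],\qquad\zeta_j=(R^T(W-Rw))_j-\sum_{i\ne j}(R^TR)_{ji}Z_i .
\]
The variable $\zeta_j$ is independent of $Z_j$. As $R^TR$ is a projection of rank $J$, we have $\sum_j(1-b_j)=J$ and $\sum_j\EE\zeta_j^2\le\EE|W-Rw|^2+J\,\EE Z_1^2$. Now \eqref{eq:shift} and $\rho(w_j+\zeta_j)\le4\rho(w_j)+4\zeta_j^2$ give the claim, with $\EE Q(A_2Z')$ as the first term on the right.

In general, apply this to $R_N$, $A_2P_N$ and $P_Nw$, and let $N\to\infty$. The left side converges by bounded convergence. Since $A_2P_NR_N^T\to A_2R^T=0$, the vector $A_2P_NZ'$ tends to $A_2(Z+w)$ in $L^2$, and the right side converges too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mass}]
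Work in an eigenbasis of $K$, and use the superscripts $(1)$ and $(2)$ for the first $J$ and the last $n-J$ coordinates. With $K_1=\mathrm{diag}(\kappa_1,\dots,\kappa_J)$, the two blocks of $A$ are $K_1^{1/2}R$ and $A_2$, where $RR^T=I$ and $A_2R^T=0$. Put
\[
\chi_t(v)=t^J(\det K_1)^{1/2}\phi_\sigma\big(Y^{(1)}-tK_1^{1/2}v\big),\qquad
\Lambda_2=\frac{\phi_\sigma(Y^{(2)}-tA_2Z)}{\phi_\sigma(Y^{(2)}-y_0^{(2)})}.
\]
Then $\chi_t$ is a Gaussian probability density, and the posterior is the normalisation of
\[
d\nu=t^{-J}\chi_t(RZ)\,\Lambda_2\,d\Pi .
\]

We first bound the total mass $|\nu|$ from below. Choose $z,e$ with $Az+\sigma e=y_0$ and $\sum\rho(z_j)+|e|^2\le\Delta$. For $t\in[1,2]$ apply Lemma \ref{lem:lower} with $\chi=\chi_t$, $w=z/t$ and $e^{Q(A_2Z)}=\Lambda_2$. With $G$ standard normal,
\[
W-Rw=t^{-1}\sigma K_1^{-1/2}(e^{(1)}+\xi^{(1)}+G),\qquad\text{so}\qquad\EE_G|W-Rw|^2\le|e^{(1)}+\xi^{(1)}|^2+J ,
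\]
because $\kappa_i\ge\sigma^2$ for $i\le J$. A direct computation gives
\[
\EE_ZQ(A_2(Z+w))=-\langle e^{(2)},\xi^{(2)}\rangle-\frac12|e^{(2)}|^2-\frac{t^2\,\EE Z_1^2}{2}\sum_{i>J}\frac{\kappa_i}{\sigma^2}.
\]
Let $\Omega=\{|\xi^{(1)}|^2\le2J+3\Delta,\ \langle e^{(2)},\xi^{(2)}\rangle\le|e|^2/2+\Delta\}$. Standard Gaussian and chi-square tail bounds give $\Pro(\Omega)\ge1-2e^{-\Delta}$. Integrating over $t\in[1,2]$, we find $|\nu|\ge e^{-C\Delta}$ on $\Omega$.

Part 1 follows, since
\[
\int\Lambda\,d\Pi=\frac{|\nu|}{(\det K_1)^{1/2}\phi_\sigma(\sigma\xi^{(1)})}\ge|\nu|\prod_{i\le J}(\kappa_i/\sigma^2)^{-1/2}.
\]
In part 2, the left side is at most $e^{C\Delta}\,\EE_0\int h_0\prod_jh_j\,d\nu$. The factor $\Lambda_2$ depends on the data only through $Y^{(2)}$ and has expectation one, while $\chi_t$ depends only on the independent vector $Y^{(1)}$. So $\Lambda_2$ can be removed. Lemma \ref{lem:upper}, applied for each $t$ and $Y^{(1)}$, and $J\le\Delta$ finish the proof.
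\end{proof}

We turn to Theorem \ref{thm:rate}, and assume $\sigma>0$ until its last step. Put
\[
c_1=1\vee\sqrt{2/p_-},\qquad\tau_*=c_1\eps D^a,\qquad t=\tau/\tau_*,\qquad\delta_j=\tau_*j^{-1/2-a}.
\]
Then $f=t\sum_j\delta_jZ_ju_j$ and $\theta_{0j}=\delta_jz_j/c_1$. Given the design, we are in the setting of Theorem \ref{thm:mass} with $Ae_j=\delta_ju_j(X)$ and $y_0=f_0(X)$.

Let $\bar\sigma^2=n\eps^2/D$. Then $\bar\sigma\ge\sigma$, with equality unless $D=n$. Removing from $K$ its first $i-1$ rank one terms shows that $\sum_{l\ge i}\kappa_l\le nC_u^2\sum_{j\ge i}\delta_j^2$. By monotonicity, $\kappa_i\lesssim\bar\sigma^2(D/i)^{1+2a}$. As $x\mapsto x\ln(1+\kappa/x)$ is increasing, we get for every design
\begin{equation}\label{eq:eff}
\mathcal N\lesssim D,\qquad\sigma^2\ln\det(I+K/\sigma^2)\le\bar\sigma^2\sum_i\ln(1+\kappa_i/\bar\sigma^2)\lesssim n\eps^2 .
\end{equation}
For a function $g$ define
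\[
\mathcal E(g)=\min\{|w|^2+|e|^2:Aw+\sigma e=g(X)\}=g(X)^T(K+\sigma^2I)^{-1}g(X).
\]

\begin{lemma}\label{lem:alias}
If $g=\sum_j\delta_jw_ju_j\in L^2(\mu_0)$, then $\EE_0\,\mathcal E(g)\lesssim\sum_j\omega_jw_j^2$.
\end{lemma}

The counting idea behind the lemma, that $n$ observations are shared among the Fourier modes, is the ``conservation law'' of \cite{SDKD23}.

\begin{proof}
If $\omega\equiv1$ we may assume $w\in\ell^2$, and then $\mathcal E(g)\le|w|^2$ almost surely. Consider the trigonometric case.

The quantity $\mathcal E(g)$ increases when design points are added. Rejection sampling from $n'=\lceil2p_+n\rceil$ uniform points produces at least $n$ draws from $\mu_0$ with probability at least $1/2$, and given their number these draws are i.i.d. At the price of a factor $2$, we may thus assume that the design consists of $n'$ uniform points. The bound $\mathcal N\lesssim D$ remains valid.

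For $m\in\mathbb Z^d$ let $v_m=(e^{2\pi\mathrm i\,m\cdot X_i})_{i\le n'}$ and $\lambda_m=\tau_*^2(1+|m|_\infty)^{-d(1+2a)}$. The basis function $u_j$ has a frequency $m$ with $j\asymp(1+|m|_\infty)^d$. Hence $\tilde K=\sum_m\lambda_mv_mv_m^*$ satisfies $c\tilde K\preceq K\preceq C\tilde K$, and we may replace $(K+\sigma^2I)^{-1}$ by $H=(\tilde K+\sigma^2I)^{-1}$. A common translation of the design changes neither its law nor $H$. Averaging over translations, Parseval's identity gives
\[
\EE\,g(X)^THg(X)=\sum_m|\hat g(m)|^2\,\EE\,v_m^*Hv_m .
\]
It remains to show that $\lambda_mv_m^*Hv_m\lesssim1\wedge D(1+|m|_\infty)^{-d}$. The bound $1$ follows from $\lambda_mv_mv_m^*\preceq\tilde K$.

For the other bound let $\mathcal Q=\{l:|l|_\infty\le|m|_\infty\}$, $\lambda'=3^{-d(1+2a)}\lambda_m$ and $K'=\lambda'\sum_{l\in\mathcal Q}v_lv_l^*$. For $l\in\mathcal Q$ the unitary matrix $U_l=\mathrm{diag}(v_{m-l})$ satisfies $U_lv_l=v_m$. Also $U_lK'U_l^*\preceq\tilde K$, because the shifted frequencies have norm at most $3|m|_\infty$. Therefore $v_m^*Hv_m\le v_l^*(K'+\sigma^2I)^{-1}v_l$. Summing over $l\in\mathcal Q$ and using $K'\preceq\tilde K$,
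\[
\#\mathcal Q\;\lambda'\,v_m^*Hv_m\le\Tr K'(K'+\sigma^2I)^{-1}\le\Tr\tilde KH\lesssim\mathcal N\lesssim D .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Constants may now depend on $L$ and $\eta$. It is enough to obtain the bound with a fixed multiple of $\eta$. Let $b=1+2/p+2/(ap)$ and, for a small $c_2>0$,
\[
k=\Big\lfloor D\wedge\frac{c_2n}{\ln^3n}\Big\rfloor\ge1,\qquad\bar\eps^{\,2}=D\delta_k^2(D/k)^{2/p}=c_1^2\eps^2(D/k)^{2\gamma}.
\]
Up to a constant, $\bar\eps$ is the rate in the theorem.

\emph{Step 1: splitting $f_0$.} Let $I=\{j:|z_j|^p<\omega_jz_j^2\}$. It is finite, since $|z_j|>1$ on $I$. Let $S_0$ consist of the $k$ elements of $I\cap(k,n^b]$ with the largest $|z_j|$, or of all of them if there are fewer. Write $f_0=f_{01}+f_{02}$, where $f_{01}$ collects the indices in $\{1,\dots,k\}\cup S_0$. We bound $\sum\delta_j^2z_j^2$ over the other indices in three groups, using \eqref{eq:rate}.
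\begin{itemize}
\item For $j\notin I$ we have $\delta_j^2\le\delta_k^2\omega_j$, which gives at most $LD\delta_k^2$.
\item For $j\in I$ with $j>n^b$ we have $\delta_j^2\le\delta_k^2D^{-2/p}$, while $\sum_Iz_j^2\le(LD)^{2/p}$. This gives at most $L^{2/p}\delta_k^2$.
\item The remaining $j\in I$ have $|z_j|^p\le LD/k$, which gives at most $k\delta_k^2(LD/k)^{2/p}$.
\end{itemize}
Thus $\norm{f_{02}}_{L^2(\mu_0)}\lesssim\bar\eps$.

\emph{Step 2: good designs.} Let $\Xi=\sum_{j>k}(k/j)^{1+a}u_j(X)u_j(X)^T$, so that $\Tr\Xi\lesssim nk$. For large $n$, each of the following holds with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] $\norm{f_{02}}_n\lesssim\bar\eps$ and $\mathcal C(y_0)\lesssim D$.
\item[(b)] $J\gtrsim D$.
\item[(c)] $\norm\Xi\le C_2n$ for a constant $C_2$.
\item[(d)] $\norm g_{L^2(\mu_0)}\lesssim\norm g_n$ for all combinations $g$ of at most $3k$ of the functions $u_j$, $j\le n^b$.
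\end{enumerate}

For (a), we have $\mathcal C(y_0)\le4\sum_I|z_j|^p+4\,\mathcal E(\sum_{j\notin I}\theta_{0j}u_j)$. Use Lemma \ref{lem:alias}, Step 1 and Markov's inequality.

For (b), let $m=\lfloor D\wedge\eta np_-^2/(8C_u^4)\rfloor$, and let $\Sigma_n,\Sigma$ be the empirical and population Gram matrices of $u_1,\dots,u_m$. Then $\EE\norm{\Sigma_n-\Sigma}_F^2\le C_u^4m^2/n$, so $\norm{\Sigma_n-\Sigma}_F^2\le mp_-^2/8$ with probability at least $1-\eta$. In that case at least $m/2$ eigenvalues of $\Sigma_n$ are at least $p_-/2$. Hence at least $m/2$ of the $\kappa_i$ are at least $n\delta_m^2p_-/2\ge n\eps^2/D\ge\sigma^2$.

For (c), we use the matrix Chernoff inequality \cite[Theorem 5.1.1]{Tro15}: a sum $T$ of independent positive semidefinite $m\times m$ matrices of norm at most $r$ satisfies $\EE\norm T\le2\norm{\EE T}+r\ln m$. Apply it to the Gram matrix of each block $2^lk<j\le2^{l+1}k$. This gives
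\[
\EE\norm\Xi\lesssim\sum_{l\ge0}2^{-l(1+a)}\big(n+2^lk\ln(2^lk)\big)\lesssim n .
\]

For (d), we use the restricted isometry inequality \cite[Theorem 1.1]{BDJR21}, which refines \cite{RV08}, in the following form. There is $C=C(C_u,p_\pm)$ such that, if $n\ge Cs\ln^2(2s)\ln(2m)$, then with probability at least $1-2e^{-n/(Cs)}$ every $g=\sum_{j\le m}\theta_ju_j$ with at most $s$ non-zero coefficients satisfies
\[
\big|\norm g_n^2-\norm g_{L^2(\mu_0)}^2\big|\le p_-|\theta|^2/2 .
\]
Take $s=3k$, $m=\lfloor n^b\rfloor$ and $c_2$ small.

Fix a design satisfying (a)--(d). Assumption \ref{ass:tau} and \eqref{eq:rate} give $-\ln\Pi[1\le t\le2]\lesssim1+|\ln\tau_*|\lesssim D$. By (a) and \eqref{eq:eff}, Theorem \ref{thm:mass} applies with $\Delta$ a multiple of $D$, chosen so large that $\Pro(\Omega^c)\le\eta$. Call a set \emph{negligible} if its posterior probability, multiplied by $\one_\Omega$, has expectation at most $\eta$.

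\emph{Step 3: splitting a posterior draw.} We apply part 2 of Theorem \ref{thm:mass} three times. Infinite products are handled by Fatou's lemma.

First, $h_0=\one\{t>M_1\}$ gives the bound $e^{CD}M_1^{-J}$. By (b), $\{t>M_1\}$ is negligible for a large $M_1\ge1$. From now on $t\le M_1$.

Next, for $M_2\ge\sqrt{M_1}$ put
\[
T=M_2(D/k)^{1/p},\qquad T_j=T(j/k)^{a/2},\qquad S=\{j>k:\sqrt t\,|Z_j|>T_j\}.
\]
For $j>k$ let $h_j(t,z)=\exp\big(c_0(T_j/\sqrt t)^p\,\one\{\sqrt t|z|>T_j\}\big)$, and let $h_j=1$ for $1\le j\le k$. Then $h_j\le e^{c_0|z|^p}$, so $\norm{h_j\Psi}_\infty\le M_0$. Since $T_j/\sqrt t\ge(j/k)^{a/2}$, we also have $\EE h_j(t,Z_1)\le1+C\exp(-c(j/k)^{ap/2})$. Hence $\prod_j[h_j]\le e^{Ck}$. Call $S$ \emph{admissible} if
\[
\sum_{j\in S}(j/k)^{ap/2}\le k .
\]
If $S$ is not admissible, then $\prod_jh_j\ge\exp(c_0M_2^pDt^{-p/2})$. For this event we therefore get the bound
\[
e^{CD}\sup_{t\le M_1}t^{-J}\exp\big(-c_0M_2^pDt^{-p/2}\big).
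\]
As $J\lesssim D$, we have $t^{-J}\le\exp(CDt^{-p/2})$, and the event is negligible for large $M_2$. An admissible set has at most $k$ elements, all at most $n^b$. The number of admissible sets is at most $e^k\prod_{j>k}(1+e^{-(j/k)^{ap/2}})\le e^{Ck}$.

Finally, write $f=f_1+f_2$, where $f_1$ collects the indices in $\{1,\dots,k\}\cup S$. Thus $f_2=\sum_{j>k}\zeta_ju_j$ with
\[
\zeta_j=t\delta_jZ_j\one\{\sqrt t|Z_j|\le T_j\},\qquad\zeta_j^2\le tT^2\delta_k^2(k/j)^{1+a}.
\]
It follows that $\norm{f_2}_{L^2(\mu_0)}\lesssim\bar\eps$. To control the empirical norm, let $\lambda=(2C_2ntT^2\delta_k^2)^{-1}$ and $G\sim N(0,I_n)$, and use
\[
\exp\big(\lambda|f_2(X)|^2/2\big)=\EE_G\prod_{j>k}h_j,\qquad h_j=\exp\big(\sqrt\lambda\,\langle G,u_j(X)\rangle\,\zeta_j\big).
\]
The exponent in $h_j$ is an odd function of $Z_j$, bounded by $m_j$, where
\[
m_j^2=(k/j)^{1+a}\langle G,u_j(X)\rangle^2/(2C_2n).
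\]
So the prior mean of $h_j$ is at most $e^{m_j^2/2}$, and $h_j\le e^{m_j}\le2e^{m_j^2/2}$. Hence $[h_j]\le e^{m_j^2/2}$. By (c),
\[
\EE_G\prod_{j>k}[h_j]\le\EE_G\exp\frac{G^T\Xi G}{4C_2n}\le\exp\frac{\Tr\Xi}{2C_2n}\le e^{Ck}.
\]
Apply Theorem \ref{thm:mass} for each $G$ and integrate. For the event $\{\norm{f_2}_n^2>M_3DT^2\delta_k^2\}$ we get the bound
\[
e^{CD}\sup_{t\le M_1}t^{-J}\exp\big(-M_3D/(4C_2t)\big),
\]
so it is negligible for large $M_3$. In summary, outside three negligible sets, $S$ is admissible and
\begin{equation}\label{eq:f2}
\norm{f_2}_{L^2(\mu_0)}+\norm{f_2}_n\le C_3\bar\eps .
\end{equation}

\emph{Step 4: the empirical norm.} For admissible $S$, let $P_S$ project $\RR^n$ onto the span of $y_0$ and of the $u_j(X)$ with $j\in\{1,\dots,k\}\cup S$. Its rank is at most $2k+1$. By a union bound, $\Omega'=\{\max_S|P_S\xi|^2\le M_4k\}$ has probability at least $1-\eta$ for large $M_4$.

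Let $f$ have an admissible $S$, satisfy \eqref{eq:f2}, and have $\norm{f-f_0}_n>M_5\bar\eps$. The vector $v=f(X)-y_0$ satisfies $|(I-P_S)v|\le|f_2(X)|$, so $|P_Sv|\ge\sqrt n(M_5-C_3)\bar\eps$. Since $\sigma^2k\le n\eps^2\le n\bar\eps^{\,2}$, we get for large $M_5$
\[
\EE_0[\one_{\Omega'}\Lambda]\le\Pro\big(|P_S\xi+P_Sv/\sigma|^2\le M_4k\big)\le\exp\big(-M_5^2n\bar\eps^{\,2}/(8\sigma^2)\big).
\]
On the other hand, part 1 of Theorem \ref{thm:mass}, \eqref{eq:eff} and $D\le n\eps^2/\sigma^2$ give $\int\Lambda\,d\Pi\ge\exp(-Cn\eps^2/\sigma^2)$ on $\Omega$. Recall that $n\eps^2/\sigma^2\ge1$. By Fubini's theorem, the expected posterior mass on $\Omega\cap\Omega'$ of these functions $f$ is at most $\eta$ for large $M_5$.

\emph{Step 5: the integrated norm.} All remaining $f$ satisfy
\[
\norm{f_1-f_{01}}_n\le\norm{f-f_0}_n+\norm{f_2}_n+\norm{f_{02}}_n\lesssim\bar\eps .
\]
Property (d) applies to $f_1-f_{01}$. With Step 1 and \eqref{eq:f2}, it gives $\norm{f-f_0}_{L^2(\mu_0)}\le M\bar\eps$. This proves the theorem for $\sigma>0$, with constants that do not depend on $\sigma$.

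\emph{Step 6: exact data.} Fix $n,\eps,f_0$ satisfying \eqref{eq:rate} with $\sigma=0$. For every $\sigma\le\eps$ we still have $D=n$, so the bound just proved holds with the same radius. The set $\{\norm{f-f_0}_{L^2(\mu_0)}>M\bar\eps\}$ is open. On $\{f_0(X)\ne0\}$, Lemma \ref{lem:limit}, the portmanteau theorem and Fatou's lemma carry the bound over to $\sigma=0$. On $\{f_0(X)=0\}$ the posterior is the point mass at $f=0$, and Step 5 applies to it with $f_1=f_2=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Let $\beta=s/d$ and $\eps=\eps_{n,\sigma}$. Then $D=n\wedge(n/\sigma^2)^{1/(2\beta+1)}\ge1$ and $\eps=D^{-\beta}$, so $|\ln\eps|\lesssim D$. With $x_j=j^{\beta+1/2-1/q}\theta_{0j}$ we have $|x|_q\le R_0$ and
\[
z_j=x_jD^{1/q}(j/D)^{1/q+a-\beta}.
\]
Consider first $j\le D$. If $q>p$, H\"older's inequality gives
\[
\sum_{j\le D}|z_j|^p\le D^{p/q}R_0^p\Big(\sum_{j\le D}(j/D)^{(1/q+a-\beta)\frac{pq}{q-p}}\Big)^{1-p/q}\lesssim D,
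\]
because $\beta<a+1/p$ makes the exponent in the last sum larger than $-1$. If $q=p$, the same bound follows directly from $\beta\le a+1/p$.

For $j>D$ let $\vartheta=(q-p)/(2-p)$, with $\vartheta=1$ if $q=2$. A minimum is at most a weighted geometric mean, so
\[
\min(\omega_jz_j^2,|z_j|^p)\le\omega_j^\vartheta|z_j|^q=D|x_j|^q(j/D)^{1-\vartheta-q(\beta-a)}\le D|x_j|^q .
\]
The last step is the assumed lower bound on $s/d$. Hence \eqref{eq:rate} holds with $L$ independent of $n,\sigma$ and $f_0$, and Theorem \ref{thm:rate} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Both arguments are standard. We may use the Lebesgue $L^2$ norm, and we keep $\beta$ and $D$ from the previous proof.

1. Let $m=2\lceil D\rceil$ and $b=R_0m^{-\beta-1/2}$. Every $\sum_{j\le m}\theta_ju_j$ with $\theta\in[-b,b]^m$ belongs to $\mathcal F^s_q$. Draw the $\theta_j$ independently from the density $b^{-1}\cos^2(\pi\theta/2b)$, whose Fisher information is $\pi^2/b^2$. Fix the design and let $U=(u_j(X_i))\in\RR^{n\times m}$. For a unit vector $v$, the van Trees inequality \cite{GL95} gives
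\[
\EE\langle\hat\theta-\theta,v\rangle^2\ge\big(|Uv|^2/\sigma^2+\pi^2/b^2\big)^{-1}.
\]
If $Uv=0$, the law of the data is constant along $v$. The inequality then reduces to an integration by parts against the prior, and holds without the first term, also for $\sigma=0$.

If $D=n$, there are $m/2$ orthonormal vectors with $Uv=0$. If $D<n$, there are $m/2$ orthonormal vectors with $|Uv|^2\le2\Tr(U^TU)/m\le4n$, and $n/\sigma^2=D^{2\beta+1}\asymp b^{-2}$. In both cases the Bayes risk is $\gtrsim mb^2\asymp\eps_{n,\sigma}^2$.

2. The posterior is symmetric about the kriging predictor $\bar f$. By convexity of the norm, it gives mass at least $1/2$ to $\{\norm{f-f_0}_{L^2}\ge\norm{\bar f-f_0}_{L^2}\}$. The predictor lies in a space of dimension at most $n$ that depends only on the design. Let $P$ be the orthogonal projection on that space. Then $\sum_{j\le4n}\norm{Pu_j}_{L^2}^2\le n$, so some $j\le4n$ has $\EE\norm{Pu_j}_{L^2}^2\le1/4$. With probability at least $1/2$ we then have $\norm{u_j-Pu_j}_{L^2}^2\ge1/2$. The function $f_0=R_0(4n)^{-(\beta+1/2-1/q)}u_j\in\mathcal F_q^s$ has the required property.
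\end{proof}

\end{document}
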